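# Catastrophic Forgetting Is Unavoidable in Federated Class-Incremental Learning via Statistics Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Class-Incremental Learning (FCIL) learns a growing set of classes from data that clients do not share. Exemplar-free methods remember old tasks through aggregated statistics, which for ridge regression reproduce joint training exactly. However, this does not show that statistics preserve what joint training can learn. We prove that they do not. We construct $T$ tasks whose classes are linearly separable with margin $\gamma$ under a frozen backbone. Any method with budget $\exp(o(\gamma^{-1/4}))$ for the number and precision of its statistics has accuracy at most $1/T+o(1)$ on them, for fixed $T$. This is the accuracy of keeping only the last task. The bound is unconditional and allows any architecture, unlimited memory, and unrestricted interaction within each stage. Joint training needs only polynomially many statistics. On finite datasets with Gaussian noise, escaping the bound requires a privacy loss within a logarithmic factor of one that reveals all the data. Additionally, we show that the optimal budget for learning a linear head is $\exp(\tilde\Theta(\gamma^{-1/2}))$, and that one upload of Gram matrices per stage attains it.

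## 1 Introduction

Federated Learning (McMahan et al., 2017) trains a shared model while examples stay with their owners. The server typically learns from sums of per-example quantities, such as gradients or feature moments.

In Federated Class-Incremental Learning (FCIL), classes arrive in stages and old data become unavailable. Since privacy rules often forbid storing exemplars, old tasks are represented by Fisher matrices, prototypes, or generators. Spatial-Temporal Statistics Aggregation (STSA) of Guan et al. (2025) gives this approach its cleanest form. It freezes the backbone, adds Gram matrices over clients and stages, and obtains exactly the ridge classifier of the pooled data. Its rationale is that a good backbone leaves only a decision boundary to learn.

This rationale leaves two gaps. ① **Joint ridge regression is weaker than joint training.** Least squares can misclassify separable data that the perceptron learns. ② **Richer statistics might close the difference.** A server could request higher moments, or spend many rounds fitting a generative model to each task. Existing lower bounds restrict memory, computation, or interaction, so they do not exclude this. We therefore ask: *if a frozen backbone already separates all classes, can some choice of aggregated statistics replace the old data?*

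In this paper, we show that the answer is no. An old task can hold the clue that distinguishes it from a new task, in a form that is unreadable until the new task arrives. A stored exemplar can be examined again at that point, but a statistic had to be chosen beforehand.

Our contributions are the following:

- We prove that every aggregation method forgets completely on some linearly separable problem. For two tasks with $D$-bit inputs, the required budget is $2^{\Theta(D)}$, against $\mathrm{poly}(D)$ for joint training.
- We prove the same failure on finite datasets with ordinary Gaussian noise and any number of statistics. Avoiding it requires leakage $\Omega(D/\log D)$ per example, while leakage $O(D)$ reveals the dataset.
- We determine the budget for learning a linear head, up to logarithmic factors in the exponent. A one-round method in the style of STSA is optimal among all interactive methods.

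## 2 Method

### 2.1 Problem Definition

There are $T$ tasks with disjoint label sets $\mathcal C_1,\dots,\mathcal C_T$ and $c$ classes in total. Task $t$ is a distribution $P_t$ on labeled inputs $\omega=(\xi,y)$, pooled over clients. We write $P_tg$ for the mean of $g$. A predictor $h$ has final average accuracy
$$A_T=\frac1T\sum_{t=1}^T P_t\big(h(\xi)=y\big).$$

**Separability.** A public backbone $F$ maps inputs into the unit ball of $\mathbb R^d$. The problem has *margin* $\gamma$ if, for all classes $a\ne b$, there are vectors $u_{ab}=-u_{ba}$ of norm at most 1 with $\langle u_{ab},F(\xi)\rangle\ge\gamma$ on class $a$. The margin is *realized by a linear head* if $u_{ab}=w_a-w_b$. A linear head predicts $\arg\max_a\langle w_a,F(\xi)\rangle$, breaking ties in a fixed order.

**Budgeted Aggregation.** During stage $t$, the server repeatedly chooses a function $g(\omega)\in[-1,1]$ and receives a number within $1/B$ of $P_tg$. Each choice may depend on all earlier answers. A method with *budget* $B$ requests at most $B$ statistics in total and must work for all admissible answers. This is the statistical query model (Kearns, 1998), restricted to the current task.

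**Noisy Aggregation.** Stage $t$ has $n$ independent examples $\omega_1,\dots,\omega_n\sim P_t$. For any finite number of steps $j$, the server adaptively chooses real functions $g_j$ and receives
$$Y_j=\sum_{i=1}^n g_j(i,\omega_i)+\mathcal N(0,1),$$
with independent noise. Examples can be reused throughout the stage. The method has *leakage* $\rho$ if $\sum_jg_j(i,\omega)^2\le\rho$ for every $i$, every $\omega$, and every run. This is the usual accounting for $\rho/2$-concentrated differential privacy (Bun & Steinke, 2016).

In both models the server may be randomized and has unlimited memory and computation. It may output any predictor and need not use $F$. A *joint* method may query any task at any time.

**Remark 1.** The statistics may be class sums, Gram entries, or clipped gradients of any network, including a generator trained for replay. Dependence on $i$ permits sums over single clients or minibatches, so our bounds hold for every partition of the data. Some limit on precision is necessary, because one exact sum can encode a whole dataset.

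**Proposition 2.1 (Baselines).** *Consider a problem with margin $\gamma$.*

*(a) A joint method reaches accuracy $1-\varepsilon$ with budget $\mathrm{poly}(cd/(\gamma\varepsilon))$. Storing $\mathrm{poly}(c/(\gamma\varepsilon))$ exemplars per task gives the same accuracy in expectation.*

*(b) Any method with integer budget $B$ can be run by noisy aggregation with $n=B^5$ and $\rho=B^{-4}$, failing with probability at most $2/B$.*

*(c) Suppose inputs have $D$ bits. Then budget $c2^{D+1}/\varepsilon$ gives accuracy $1-\varepsilon$ without joint access. Leakage $8\ln(c2^{D+1}/\varepsilon)$ suffices to recover all training examples with probability $1-\varepsilon$.*

These facts are standard. We verify them in **Appendix A**.

### 2.2 Total Forgetting under Statistics Aggregation

**Theorem 2.2 (Total forgetting).** *Let $T\ge2$ and $m\ge6$. There is a quadratic backbone on $D\le3m(T-1)$ input bits, and a family of $T$-task problems with at most $m^2$ classes per task and margin*
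$$\gamma=\frac1{80\,T m^4},$$
*with the following properties.*

*(i) For every method with budget $B$, some problem in the family and some admissible answers give*
$$\mathbb E A_T\le\frac1T+4T^2B^3\,2^{-m}.$$

*(ii) Let $0<\delta<1$. For every noisy aggregation method with*
$$\Big(\rho+\log\frac{nT}\delta\Big)\log\frac{(1+\rho)nT}{\delta}\le c_0m,$$
*some problem in the family gives $\mathbb EA_T\le 1/T+\delta$. Here $c_0>0$ is an absolute constant.*

*For $T=2$, the margin is realized by a linear head.*

**Remark 2.** The level $1/T$ cannot be lowered, since learning the last task alone approaches it. Taking $T=m$ gives problems on which joint training is nearly perfect, while every incremental method with polynomial budget has accuracy tending to zero.

For two tasks our construction has $D=\Theta(m)$, so Proposition 2.1 shows that both bounds are nearly the largest possible.

**Corollary 2.3.** *On the two-task family:*

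*(a) Accuracy $0.51$ requires budget $2^{\Omega(D)}$, and budget $2^{O(D)}$ gives accuracy $0.99$.*

*(b) When $n$ is a sufficiently large polynomial in $D$, accuracy $0.51$ requires leakage $\Omega(D/\log D)$, and leakage $O(D)$ gives accuracy $0.99$.*

*(c) A joint method reaches accuracy $0.99$ with budget $\mathrm{poly}(D)$, or with $n=\mathrm{poly}(D)$ and leakage $o(1)$.*

**Discussion.** For two tasks, each input has a secret integer-valued affine function $r$. It is even on the old task and odd on the new one, and this parity is invisible to statistics. Old inputs also record $r$ in encrypted form: among further secret affine functions $s_a$, only $s_r$ is even. New inputs record a decoy $a$ in the same way and carry the label $(a,s_a)$.

The new labels expose the functions $s_a$. A joint method can then read $r$ on old inputs and learn it, whereas an incremental method can read only decoys. The classes are nevertheless linearly separable, because the quadratic
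$$(r-a)^2-\tfrac12-(m+2)^2(s_a-b)^2$$
is positive on the new class $(a,b)$ and negative on all others. The full proof is in **Appendix B**.

### 2.3 An Optimal One-Round Variant (CGA)

We now give a method that works on every separable problem, Certified Gram Aggregation (CGA). Write $x=F(\xi)$ and $\Phi_L(x)=(1,x)^{\otimes L}$.

**Statistics Aggregation.** For each class $a$ of the current task $t$, the server collects
$$G_a=P_t\big[\mathbf 1(y=a)\,\Phi_{L+1}(x)\Phi_{L+1}(x)^\top\big].$$
As in STSA, these statistics are additive over clients and need one upload. The server stores them separately for each class.

**Classifier Update.** The entries of $G_a$ determine the matrix
$$H_a(u)=P_t\big[\mathbf 1(y=a)(\langle u,x\rangle-\gamma)\,\Phi_L(x)\Phi_L(x)^\top\big],$$
which is affine in $u$. Let $\hat H_a(u)$ be its estimate. The server solves the semidefinite feasibility problem
$$u_{ab}=-u_{ba},\qquad\|u_{ab}\|\le1,\qquad \hat H_a(u_{ab})\succeq-128^{-L}I\qquad(a\ne b).\tag{1}$$
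It predicts the class $a$ with $\langle u_{ab},x\rangle>0$ for all $b\ne a$, if one exists.

**Theorem 2.4 (CGA guarantee).** *Let $\gamma,\varepsilon\in(0,1/2]$ and $L=\big\lceil\ln(8c^2/(\gamma\varepsilon))/(4\sqrt\gamma)\big\rceil$. On every problem with margin $\gamma$, CGA has error at most $\varepsilon$ on each task, with*
$$\log B=O\Big(\gamma^{-1/2}\log\frac{c}{\gamma\varepsilon}\,\log(2d)\Big).$$
*If the margin is realized by a linear head, adding the constraints $u_{ab}=w_a-w_b$ gives a linear head with the same guarantee.*

**Theorem 2.5 (Matching lower bound).** *For $m\ge6$, there is a family of two-task problems with $c=O(m)$, $d=O(m^2)$, and margin $1/(80m^2)$ realized by a linear head. For every method with budget $B$ that outputs a linear head, some problem in the family and some admissible answers give*
$$\mathbb EA_2\le\tfrac34+B^32^{-m}.$$
*This holds even if the method is given $P_2$ exactly in the second stage.*

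**Remark 3.** For a fixed error below $1/4$, with $c$ and $d$ polynomial in $1/\gamma$, the optimal budget for a linear head is therefore $\exp(\tilde\Theta(\gamma^{-1/2}))$. Extra rounds can improve only the logarithmic factors in this exponent. The proofs are in **Appendices C and D**.

## 3 Further Analysis

**Revisiting Old Tasks.** An *$R$-pass method* works on each task separately in each of $R$ passes. Its choices may depend on all answers from earlier passes, and on answers about the same task in the current pass. Statistics fixed in advance need one pass. A sequence of $R$ fully interactive visits to the tasks needs at most $R$ passes.

**Theorem 3.1 (Several passes).** *For $R\ge1$ and $m\ge32$, there is a family of problems with two tasks, one class per task, $d=O(R^2m^2)$, and margin $\gamma=1/(50R(2m^2)^R)$. For every $R$-pass method with budget $B$, some problem in the family and some admissible answers give*
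$$\mathbb E[1-A_2]\ge\tfrac12(64m)^{-R}-64mB^32^{-m}.$$
*For fixed $R$, error at most $\gamma$ therefore requires $B=\exp(\Omega(\gamma^{-1/(2R)}))$.*

The proof is in **Appendix E**. Taking $R=1$ shows that, at error $\gamma$, the exponent $1/2$ of CGA is optimal for fixed statistics even with arbitrary predictors.

**Random ReLU Mapping.** The classes of Theorem 2.2 are also separable within the architecture of STSA. Their separators are quadratic forms $z^\top Wz$ in a unit vector $z\in\mathbb R^{D+1}$ that is affine in the input. For a standard Gaussian vector $v$,
$$z^\top Wz=\sqrt{2\pi}\;\mathbb E\big[(v^\top Wv-\operatorname{tr}W)\,\mathrm{ReLU}(\langle v,z\rangle)\big].$$
By symmetrization and contraction, averaging $M$ draws has expected error $O(\|W\|_F\sqrt{D/M})$ uniformly in $z$. Hence $\mathrm{poly}(m,T)$ random ReLU features of $z$ separate all pairs of classes with probability $0.99$.

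## 4 Related Work

**Class-Incremental Learning.** ACIL (Zhuang et al., 2022), RanPAC (McDonnell et al., 2023), STSA (Guan et al., 2025), and FedRAN (Arockiaraj et al., 2026) preserve or approximate the joint ridge solution. Knoblauch et al. (2020) prove NP-hardness of optimal continual learning, and Chen et al. (2022) prove memory lower bounds. Our bounds allow unlimited computation and memory. Khademi Nori and Kim (2024) show that ideal generative modeling avoids task confusion. Theorem 2.2 shows that fitting an adequate generator can take exponentially many statistics. Hess et al. (2026) argue that observing tasks together has value beyond retention, and our results give an exponential separation of this kind.

**Learning from Statistical Queries.** The closest work is Dagan and Feldman (2020). They prove a lower bound $\exp(\Omega(\gamma^{-\alpha}))$, for every $\alpha<2/5$, for two classes and error near $1/2$. It requires all statistics to be fixed in advance, whereas ours allow arbitrary interaction within each task.

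Hiding parities from statistics goes back to Kearns (1998) and Blum et al. (1994). Letting one part of the data unlock another is the idea of the masked parities of Kasiviswanathan et al. (2011). Our construction achieves this with linearly separable classes and complete confusion of the tasks. CGA uses one-sided polynomial approximation (Kanade & Thaler, 2014) and localizing matrices (Lasserre, 2011). Edmonds et al. (2022) use related surrogate losses for non-interactive learning. Our finite-data argument replaces one example at a time, as Cheu and Ullman (2021) do for pan-private algorithms, but permits reuse of examples.

## 5 Conclusion and Future Work

Aggregated statistics cannot replace old data in general, even when a frozen backbone separates all classes. For linear heads, one round of Gram matrices per stage is optimal up to logarithmic factors in the exponent.

Two questions remain open. For arbitrary predictors with interaction, we locate the margin exponent only between $1/4$ and $1/2$. Total forgetting uses polynomially many classes, and for two classes we prove only inverse-polynomial error.

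## Impact Statement

These results are worst-case and do not predict failure on a particular benchmark. They show that guarantees for efficient exemplar-free aggregation need assumptions beyond an inverse-polynomial margin. They do not cover exact sums or arbitrary non-additive messages, either of which can carry the examples themselves.

## References

- Arockiaraj, Parikh, Adivarahan, Kannan, Prasanna. FedRAN: Accurate and efficient analytic federated continual learning. arXiv:2606.11480, 2026.
- Bartlett, Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. JMLR, 2002.
- Blum, Frieze, Kannan, Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.
- Blum, Furst, Jackson, Kearns, Mansour, Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- Bun, Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
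- Chen, Papadimitriou, Peng. Memory bounds for continual learning. FOCS, 2022.
- Cheu, Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC, 2021.
- Dagan, Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
- Edmonds, Nikolov, Pitassi. Learning versus refutation in noninteractive local differential privacy. arXiv:2210.15439, 2022.
- Feldman, Guzmán, Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA, 2017.
- Guan, Zhu, Zhou, Liu, Wang, Luo, Gu. Enhancing federated class-incremental learning via spatial-temporal statistics aggregation. arXiv:2506.01327, 2025.
- Hess, Jha, van de Ven, Tuytelaars. Forgetting, plasticity, and co-observation: A third facet of continual learning. arXiv:2608.18803, 2026.
- Kanade, Thaler. Distribution-independent reliable learning. COLT, 2014.
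- Kasiviswanathan, Lee, Nissim, Raskhodnikova, Smith. What can we learn privately? SIAM J. Comput., 2011.
- Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- Khademi Nori, Kim. Task confusion and catastrophic forgetting in class-incremental learning. NeurIPS, 2024.
- Knoblauch, Husain, Diethe. Optimal continual learning has perfect memory and is NP-hard. ICML, 2020.
- Lasserre. A new look at nonnegativity on closed sets and polynomial optimization. SIAM J. Optim., 2011.
- McDonnell et al. RanPAC: Random projections and pre-trained models for continual learning. NeurIPS, 2023.
- McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- Zhuang et al. ACIL: Analytic class-incremental learning with absolute memorization and privacy protection. NeurIPS, 2022.

## A Proof of Proposition 2.1

(a) The statistical query perceptron learns a margin-$\gamma$ halfspace in the unit ball of $\mathbb R^d$ to error $\varepsilon'$ with budget $\mathrm{poly}(d/(\gamma\varepsilon'))$ (Blum et al., 1998; Feldman et al., 2017). Apply it with $\varepsilon'=\varepsilon/(2c^2)$ to the uniform mixture of tasks conditioned on each pair of classes. Skip pairs whose estimated mass is below $\varepsilon'$, and predict the class that wins all its comparisons.

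For replay, a vector of norm at most 1 that has margin $\gamma$ on $n$ samples has error $O(1/(\gamma\sqrt n)+\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$ (Bartlett & Mendelson, 2002). Apply this to each pair.

(b) Give each statistic $g$ a fresh batch of $B^4$ examples. Sum $g/B^2$ over the batch and divide the noisy sum by $B^2$. The estimate is unbiased with variance at most $2B^{-4}$. Chebyshev's inequality and a union bound give the claim.

(c) Query the mass of every labeled input, and predict the label with the largest estimate. Labels are determined by inputs, so errors occur only at inputs of mass at most $2/B$. In the noisy model, query $\sqrt\rho$ times the indicator of each labeled input. Rounding recovers each count except with probability $2e^{-\rho/8}$. ∎

## B Proof of Theorem 2.2

**Notation.** A *lock* with index set $J$ consists of input bits $(x,p)\in\{0,1\}^m\times\{0,1\}^J$. Its *key* $K=(V,\beta)$ is uniform in $\{0,1\}^{J\times m}\times\{0,1\}^J$. Its *values* are the coordinates of
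$$s=Vx+\beta+p\in\{0,\dots,m+2\}^J,$$
computed over the integers. To *encode* $e\in\{0,1\}^J$, draw $x$ uniformly and take the unique $p$ with $s\equiv e\pmod 2$. A *scalar* lock has $|J|=1$. Different locks have independent keys.

For $\xi\in\{0,1\}^D$, the backbone is
$$F(\xi)=z\otimes z,\qquad z=\frac{(\sqrt m,\;2\xi-\mathbf 1)}{\sqrt{m+D}}.\tag{2}$$
The *cost* of a function $f$ is the least norm of a vector $w$ with $f=\langle w,F\rangle$.

A random distribution $P$ is *$\eta$-hidden* by a fixed distribution $Q$ if $\mathbb E\|Pg-Qg\|^2\le\eta^2$ for every fixed map $g$ into a Euclidean unit ball. Three auxiliary lemmas follow the proof.

**Construction.** Let $J$ be the set of even integers in $[0,m+2]$. The input has blocks $j=2,\dots,T$. Each block contains a scalar *inner* lock $(x',p')$ with value $r$, and an *outer* lock with key $K_j$ and values $(s_a)_{a\in J}$. A block has $2m+1+|J|\le3m$ bits.

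To set the *pointer* of a block to $a\in J$, encode in its outer lock the pattern in which $s_a$ is even and all other values are odd.

For fixed $(x',p')$ and a fresh random inner key, $r$ is even with probability $1/2$. Thus
$$\pi(a\mid x',p')=2\Pr_{\text{fresh key}}(r=a),\qquad a\in J,$$
is a probability distribution. It does not depend on the actual keys.

Under $P_t$, the blocks are independent and generated as follows:

| Block | Inner lock | Pointer |
|---|---|---|
| future, $j>t$ | encodes $0$, so $r$ is even | $a=r$ |
| current, $j=t$ | encodes $1$, so $r$ is odd | $a\sim\pi(\cdot\mid x',p')$ |
| past, $j<t$ | uniform bits | $a\sim\pi(\cdot\mid x',p')$ |

Task 1 has one class. For $t\ge2$ the label is $(t,a,s_a)$, read from block $t$. There are at most $|J|^2\le m^2$ labels per task.

**Step 1: Margin.** For a class $(t,a,b)$, define on block $t$
$$f_{t,a,b}=(r-a)^2-\tfrac12-(m+2)^2(s_a-b)^2 .$$
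Since $(r-a)^2\le(m+2)^2$, this is at most $-1/2$ whenever $s_a\ne b$. There are three cases.

- On class $(t,a,b)$, $r$ is odd, $a$ is even, and $s_a=b$. Hence $f_{t,a,b}\ge1/2$.
- On another class of task $t$, either the pointer is not $a$, so $s_a$ is odd, or $s_a$ takes another even value. Hence $f_{t,a,b}\le-1/2$.
- On an earlier task the pointer equals $r$. Either $r=a$ or $s_a$ is odd. Hence $f_{t,a,b}\le-1/2$.

By Lemma B.1 and $m+D\le3mT$, the cost of $f_{t,a,b}$ is at most
$$9Tm^2\big(1+(m+2)^2\big)+\tfrac32T\le20Tm^4.$$
Let $w_{t,a,b}$ represent $f_{t,a,b}/(40Tm^4)$ with norm at most $1/2$. This vector separates its class from every class of an earlier task with margin $\gamma$. Differences of these vectors separate classes within a task. For $T=2$, assigning the zero vector to the old class gives a linear head.

**Step 2: The inner keys are hidden.** Define $Q_t$ by generating blocks $j\le t$ as past blocks and making blocks $j>t$ uniform. The label is read as before. This distribution depends only on $K_2,\dots,K_t$. We claim that, conditionally on these keys,
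$$P_t\text{ is }2T2^{-m/2}\text{-hidden by }Q_t.\tag{3}$$

Pass from $P_t$ to $Q_t$ one lock at a time. In each future block, first replace the outer lock by uniform bits. The joint law of its encoded pattern and all other variables does not involve its key. Lemma B.2 therefore applies after conditioning on all other keys. The inner lock of that block is now independent of the other variables, so we can replace it in the same way.

If $t\ge2$, it remains to replace the inner lock of block $t$. Its pointer, outer lock, and label are generated from $(x',p')$ by a rule that does not involve the inner key. Average $g$ over this rule and apply Lemma B.2 again.

There are at most $2T$ replacements. The triangle inequality in $L^2$ gives (3).

**Step 3: Without the inner keys, all tasks look identical.** Fix the outer keys and average one block over its inner key. The probability of $(x',p',a)$ in a future block is
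$$2^{-m}\Pr(r=a)=2^{-m-1}\pi(a\mid x',p').$$
In a current block it is $2^{-m}\Pr(r\text{ odd})\,\pi(a\mid x',p')$, which is the same number. A past block has this law by definition.

The inner keys are independent across blocks. Hence the averaged input law of $P_t$ is one distribution $N$, the same for every $t$. If $h$ is independent of the inner keys given the outer keys, then
$$\mathbb EA_T\le\frac1T\,\mathbb E\sum_{t=1}^TN\big(h(\xi)\in\mathcal C_t\big)\le\frac1T.\tag{4}$$

**Step 4: Proof of (i).** Consider the *surrogate run*, which answers every stage-$t$ statistic $g$ by $Q_tg$. Its stage-$t$ statistics, and their number, depend only on the method's coins and $K_2,\dots,K_t$. Its output therefore satisfies (4).

By (3) and Chebyshev's inequality, each surrogate answer is inadmissible with conditional probability at most $4T^2B^22^{-m}$. Some answer is thus inadmissible with probability at most $4T^2B^32^{-m}$.

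In the real run, answer $Q_tg$ when it is admissible and $P_tg$ otherwise. The two runs agree outside that event. This proves (i) on average over the keys, and hence for some keys.

**Step 5: Proof of (ii).** Now let the surrogate run draw the stage-$t$ dataset from $Q_t$. Its output again satisfies (4).

Condition on the coins, the surrogate history before stage $t$, and $K_2,\dots,K_t$. The stage-$t$ protocol is then fixed, and (3) still holds. Apply Lemma B.3 with
$$k=\lceil9\rho+\log_2(8nT/\delta)\rceil,\qquad H=n\rho+k.$$
Couple the runs stage by stage until they first differ. They differ with probability at most
$$2nT(2H)^{k/2}\sqrt{2T}\,2^{-m/4}+4nT2^{-k}e^{6\rho}.$$
The second term is at most $\delta/2$, since $e^6<2^9$. Also $k=O(\rho+\log(nT/\delta))$ and $\log(2H)=O(\log((1+\rho)nT/\delta))$. The first term is therefore at most $\delta/2$ when $c_0$ is small enough. Averaging over the keys completes the proof. ∎

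**Lemma B.1.** *Let $m\ge6$, let $s$ be one value of a lock, and let $0\le b\le m+2$. Then $(s-b)^2$ has cost at most $3m(m+D)$. The constant $1$ has cost at most $(m+D)/m$.*

*Proof.* Write $s-b=\langle\alpha,(\sqrt m,2\xi-\mathbf 1)\rangle$. The first coefficient is the mean of $s-b$ over the cube, divided by $\sqrt m$. At most $m+1$ other coefficients are nonzero, and each equals $1/2$. Thus
$$\|\alpha\|^2\le\frac{(m+2)^2}{m}+\frac{m+1}4\le3m.$$
Now use $(s-b)^2=(m+D)\langle\alpha\otimes\alpha,F\rangle$. For the constant, the first coordinate of $F$ equals $m/(m+D)$. ∎

**Lemma B.2.** *Let $(\zeta,e)$ have a fixed joint law, with $e\in\{0,1\}^J$. Let $P_K$ be the law of $(\zeta,x,p)$ when $(x,p)$ encodes $e$ under key $K$. Let $Q$ be its law when $(x,p)$ is uniform and independent of $\zeta$. Then $P_K$ is $2^{-m/2}$-hidden by $Q$.*

*Proof.* Put $\kappa(x)=Vx+\beta\bmod2$ and $\psi_x(v)=\mathbb E\,g(\zeta,x,e\oplus v)$. Then
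$$P_Kg=2^{-m}\sum_x\psi_x(\kappa(x)).$$
The vectors $\kappa(x)$ are uniform and pairwise independent, and $\|\psi_x\|\le1$. This average therefore has mean $Qg$ and total variance at most $2^{-m}$. ∎

**Lemma B.3.** *Let $P$ be $\eta$-hidden by $Q$ on a finite set. Fix a one-stage noisy aggregation protocol with $n$ examples and leakage $\rho$. For an integer $k\ge1$, put $H=n\rho+k$. The expected total variation distance between its transcripts under $P$ and under $Q$ is at most*
$$2n(2H)^{k/2}\sqrt\eta+4n2^{-k}e^{6\rho}.$$

*Proof.* We may assume that $\rho,\eta>0$ and that the protocol is deterministic with $q$ steps. A transcript $Y\in\mathbb R^q$ determines all the chosen functions. Let $\mathbf g_i(\omega)=(g_j(i,\omega))_{j\le q}$, which depends on $Y$ and has squared norm at most $\rho$. Given the dataset, $Y$ has density $\varphi(Y-\sum_i\mathbf g_i(\omega_i))$, where $\varphi$ is the standard Gaussian density.

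Let $Z_i$ be the density of $Y$ when the first $i$ examples come from $P$ and the others from $Q$. To compare $Z_i$ and $Z_{i-1}$, fix all examples except the $i$-th and put $S=\sum_{i'\ne i}\mathbf g_{i'}(\omega_{i'})$. Given $\omega_i=\omega$, the density is
$$\varphi(Y-S)\,e^{\ell(\omega)},\qquad\ell(\omega)=\langle Y-S,\mathbf g_i(\omega)\rangle-\tfrac12\|\mathbf g_i(\omega)\|^2 .$$

*Exponential moment.* The factor $\varphi(Y-S)$ is the transcript density when example $i$ contributes nothing. Under this density, $Y-S$ has independent standard Gaussian coordinates. Each coordinate of $\mathbf g_i(\omega)$ is determined by the earlier coordinates of $Y$. Hence $\exp(\lambda\langle Y-S,\mathbf g_i\rangle-\lambda^2\|\mathbf g_i\|^2/2)$ has mean 1. Taking $\lambda=\pm3$ gives, for every $\omega$,
$$\int\varphi(Y-S)\,e^{3|\ell(\omega)|}\,dY\le2e^{6\rho}.\tag{5}$$

*Polynomial approximation.* Let $\alpha(\omega)$ be $\langle Y,\mathbf g_i\rangle-\|\mathbf g_i\|^2/2$ clipped to $[-H,H]$, and put $\bar\ell=\alpha-\langle S,\mathbf g_i\rangle$. Since $|\langle S,\mathbf g_i\rangle|\le H-k$, we have $|\bar\ell|\le|\ell|$, and $\bar\ell=\ell$ unless $|\ell|\ge k$. Consequently,
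$$\Big|e^\ell-\sum_{j<k}\frac{\bar\ell^{\,j}}{j!}\Big|\le2^{-k}e^{3|\ell|}.\tag{6}$$
Indeed, if $\bar\ell=\ell$, the left side is at most $e^{|\ell|}|\ell|^k/k!$, and $(2|\ell|)^k/k!\le e^{2|\ell|}$. Otherwise it is at most $2e^{|\ell|}\le2e^{3|\ell|-2k}$.

*Removing the other examples.* Write $\bar\ell=\langle v,\psi_i(\omega)\rangle$, where
$$\psi_i=\tfrac1{\sqrt2}\big(\alpha/H,\;\mathbf g_i/\sqrt\rho\big),\qquad v=\sqrt2\,\big(H,\,-\sqrt\rho\,S\big).$$
Then $\|\psi_i\|\le1$ and $\|v\|\le2H$. Given $Y$, the map $\psi_i$ does not depend on the other examples. The means of the polynomial in (6) under $P$ and $Q$ differ by at most
$$\Delta_i(Y)=\sum_{j<k}(2H)^j\,\big\|(P-Q)\psi_i^{\otimes j}\big\|.$$
For each fixed $Y$, the hypothesis gives $\mathbb E\Delta_i(Y)\le(2H)^k\eta$.

*Summation.* Let $\mathcal G=\{Y:\max_i\Delta_i(Y)\le\theta\}$. Combining (5) and (6) and averaging over the other examples gives
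$$\int_{\mathcal G}|Z_i-Z_{i-1}|\le\theta+4\cdot2^{-k}e^{6\rho}.$$
The density $Z_0$ does not depend on $P$. Markov's inequality therefore gives $\mathbb E\int_{\mathcal G^c}Z_0\le n(2H)^k\eta/\theta$. The total variation distance is
$$\int(Z_0-Z_n)_+\le\int_{\mathcal G^c}Z_0+\sum_{i=1}^n\int_{\mathcal G}|Z_i-Z_{i-1}|.$$
Take $\theta=(2H)^{k/2}\sqrt\eta$. ∎

## C Guarantee of CGA

*Proof of Theorem 2.4.* Take $B=c\,(128(d+1))^{2L+2}$ and $\lambda=128^{-L}$. Query each distinct entry of each $G_a$ once. These are at most $B$ means of functions bounded by 1.

An entry of $H_a(u)$ is a combination of entries of $G_a$ whose coefficients have absolute sum at most $\|u\|_1+\gamma\le d+1$. The matrix has $(d+1)^L$ rows, so for all $\|u\|\le1$,
$$\|\hat H_a(u)-H_a(u)\|_2\le(d+1)^{L+1}/B\le\lambda.$$
The true separators satisfy $H_a(u_{ab})\succeq0$, so (1) is feasible. Every solution satisfies $H_a(u_{ab})\succeq-2\lambda I$.

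Fix a solution and a pair $a\ne b$ with $a\in\mathcal C_t$. Put $v=\langle u_{ab},x\rangle$ and
$$p(v)=\mathsf T_L\Big(\frac{1+\gamma-2v}{1-\gamma}\Big),$$
where $\mathsf T_L$ is the Chebyshev polynomial. Then $|p|\le1$ on $[\gamma,1]$. For $v\le0$,
$$p(v)\ge\frac12\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^L\ge\tfrac12e^{2L\sqrt\gamma}.$$

The roots $v_j$ of $p$ lie in $[\gamma,1]$, and its leading coefficient has magnitude at most $8^L/2$. Each factor $v-v_j$ is a linear form in $(1,x)$ of norm at most $\sqrt2$. Hence $p(v)=\langle\theta,\Phi_L(x)\rangle$ with $\|\theta\|^2\le128^L/4$. It follows that
$$-1\le\theta^\top H_a(u_{ab})\theta=P_t\big[\mathbf 1(y=a)(v-\gamma)p(v)^2\big]\le1-\tfrac\gamma4e^{4L\sqrt\gamma}\,P_t(y=a,\ v\le0).$$
Thus $P_t(y=a,\ v\le0)\le8\gamma^{-1}e^{-4L\sqrt\gamma}\le\varepsilon/c^2$. Sum over all pairs.

When a linear head realizes the margin, the constraints $u_{ab}=w_a-w_b$ preserve feasibility, and the argument is unchanged. ∎

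## D Proof of Theorem 2.5

The input consists of a scalar lock $(x,p)$ with value $s$, and a symbol $\tau\in\{-1,0,1\}$. The backbone is $(F_0(x,p),\tau)/\sqrt2$, where $F_0$ is the map (2) with $D=m+1$. Draw a uniform sign $\sigma$ independently of the key.

Task 1 has one class. It draws $\tau$ uniformly from $\{-1,1\}$ and encodes the parity for which $(-1)^s=\sigma\tau$. Task 2 draws $(x,p)$ uniformly, sets $\tau=0$, and has label $s$.

**Margin.** Give the old class score 0, and give the new class $b$ the score
$$f_b=\tfrac12-\sigma(-1)^b\tau-2(s-b)^2.$$
This equals $1/2$ on class $b$. It is at most $-1/2$ whenever $s\ne b$, and equals $-1/2$ on old inputs with $s=b$. By Lemma B.1, its cost is at most $\sqrt2\,(5/2+14m^2)\le20m^2$. Dividing by $40m^2$ gives the stated margin.

**Accuracy.** For each $\sigma$, Lemma B.2 shows that $P_1$ is $2^{-m/2}$-hidden by the uniform law $Q_1$ on $\{0,1\}^{m+1}\times\{-1,1\}$. Use $Q_1$ in the first stage of the surrogate run, and reveal $P_2$ in the second. As in Step 4 of Appendix B, this agrees with an admissible run except with probability $B^32^{-m}$. The surrogate output and the key are jointly independent of $\sigma$.

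In both tasks $(x,p)$ is uniform. Fix it. The region of feature space that a linear head assigns to the old class is convex.

- If this region contains the points with $\tau=1$ and $\tau=-1$, it contains their midpoint. The two conditional accuracies then sum to 1.
- Otherwise the old accuracy, averaged over $\sigma$, is at most $1/2$. The sum is then at most $3/2$.

Hence the surrogate run has $\mathbb EA_2\le3/4$. Average over the key and $\sigma$. ∎

## E Proof of Theorem 3.1

The input has levels $k=1,\dots,R$, each with two scalar locks whose values are $s_k$ and $r_k$. Use the backbone (2) with $D=2R(m+1)$, and let $U$ be the uniform law on inputs.

Let $s_k^*$ and $r_k^*$ be the most likely even values under $U$. A lock value is even with probability $1/2$ and has variance at most $(m+1)/4$. By Chebyshev's inequality, the even values within $\sqrt{m+1}$ of its mean have total mass at least $1/4$. There are at most $\sqrt{m+1}+1\le2\sqrt m$ of them. Each starred value therefore has mass at least $1/(8\sqrt m)$.

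**Construction.** Draw a uniform sign $\sigma$. Define events by $\mathcal A_{R+1}=\{\sigma=1\}$, $\mathcal B_{R+1}=\{\sigma=-1\}$, and
$$\mathcal A_k=\{r_k=r_k^*\}\cap\{s_k\text{ is even}\iff\mathcal A_{k+1}\},$$
$$\mathcal B_k=\{s_k=s_k^*\}\cap\{r_k\text{ is even}\iff\mathcal B_{k+1}\}.$$
The two tasks are $U$ conditioned on $\mathcal A_1$ and on $\mathcal B_1$. Note that $U(\mathcal A_1)=U(r_1=r_1^*)/2$, and symmetrically for $\mathcal B_1$.

**Margin.** Put $\Lambda_k=2(2m^2)^{R-k}$, $f_{R+1}=\sigma$, and
$$f_k=\Lambda_k\big[(s_k-s_k^*)^2-(r_k-r_k^*)^2\big]+f_{k+1}.$$
Since $1+(m+2)^2\le2m^2$, downward induction gives $|f_{k+1}|\le\Lambda_k-1$.

On $\mathcal A_k$ there are two possibilities. If $s_k\ne s_k^*$, then $f_k\ge1$. If $s_k=s_k^*$, then $\mathcal A_{k+1}$ holds and $f_k=f_{k+1}$. By induction $f_1\ge1$ on $\mathcal A_1$, and symmetrically $f_1\le-1$ on $\mathcal B_1$. By Lemma B.1, the cost of $f_1$ is at most $20Rm^2\sum_k\Lambda_k+4R\le50R(2m^2)^R$.

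**Surrogate run.** We have
$$\mathbf 1_{\mathcal A_j}=\mathbf 1(r_j=r_j^*)\big[\mathbf 1(s_j\text{ odd})+(-1)^{s_j}\mathbf 1_{\mathcal A_{j+1}}\big].$$
Iterating gives $\mathbf 1_{\mathcal A_1}=\alpha+\alpha'\mathbf 1_{\mathcal A_k}$, where $\alpha$ and $\alpha'$ involve only levels $j<k$, and $|\alpha'|\le1$. In pass $k$, answer a statistic $g$ on the first task by
$$\frac{U\big[g\,\big(\alpha+\tfrac12\alpha'\,\mathbf 1(r_k=r_k^*)\big)\big]}{U(\mathcal A_1)},$$
and answer symmetrically on the second task.

By induction, the first-task statistics of pass $k$ depend only on the coins, the keys of levels $j<k$, and the key of $r_k$. Condition on everything except the key of $s_k$, and apply Lemma B.2 to the function $g\alpha'\mathbf 1(r_k=r_k^*)$. The mean squared error of the answer is at most
$$2^{-m}/\big(2U(\mathcal A_1)\big)^2\le64m2^{-m}.$$
The second task is symmetric. As in Step 4 of Appendix B, the surrogate run agrees with an admissible run except with probability $64mB^32^{-m}$. Given the keys, its output is independent of $\sigma$.

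**Error.** Let $\mathcal Z$ be the event that all $2R$ locks take their starred values, so $U(\mathcal Z)\ge(64m)^{-R}$. If $\sigma=1$ then $\mathcal Z\subseteq\mathcal A_1$, and if $\sigma=-1$ then $\mathcal Z\subseteq\mathcal B_1$. The surrogate output thus errs at each point of $\mathcal Z$ with probability $1/2$. Each task has weight $1/2$, and density at least 2 on its support relative to $U$. The expected error of the surrogate output is therefore at least $U(\mathcal Z)/2$, which proves the inequality.

Finally, $m\ge32$ gives $\tfrac12(64m)^{-R}\ge25\gamma$. Error at most $\gamma$ then forces $B^3\ge3\gamma2^m/(8m)$. For fixed $R$, this is $B=\exp(\Omega(\gamma^{-1/(2R)}))$. ∎
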